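\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\mods}[1]{[\![#1]\!]}
\newcommand{\pq}{\preccurlyeq}
\newcommand{\CB}{\mathrm{CB}}
\newcommand{\BG}{\mathrm{BG}}

\title{Conditional Revision by Distance Alone:\\
Relative Entropy and Its Inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chandler and Booth revise a plausibility ordering by a conditional in two
steps. They revise by the material conditional, and then move to the
Kemeny-closest ordering that accepts the conditional and obeys a retainment
constraint. We ask whether another measure of closeness would deliver the
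second step without the constraint. Working with finitely many worlds, we show
that no symmetric distance on orderings does so, and no weighted count of
pairwise disagreements. Relative entropy does. Represent each total preorder by
a canonical big-stepped probability, with sufficiently large steps. Their
ordering is then the unique minimiser of relative entropy among \emph{all}
orderings that accept the conditional, whichever operator was used in the first
step. Exchanging the arguments of the divergence produces the rival operator of
Boutilier and Goldszmidt, up to a choice among equally plausible verifying
worlds. The disagreement between the two proposals is thus an ordinal version
of the Judy Benjamin problem. We also solve the minimisation for the R\'enyi
divergences, outside a discrete set of critical orders. Orders above one again
generate Chandler and Booth's second step, while orders below one reason by
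modus tollens only up to a finite horizon.
\end{abstract}

\section{Introduction}

An agent who learns `if $A$ then $B$' must arrange for her most plausible
$A$-worlds to be $B$-worlds. Many orderings meet this demand, and two
strategies have been used to choose between them:
\begin{itemize}
\item[(A)] measure the distance between belief states, and move to a closest
state that accepts the conditional \citep{Hansson92};
\item[(B)] specify which comparisons between worlds must survive the change,
and respect these \citep{KI99}.
\end{itemize}
The `hook to arrow' method of \citet{CB20} uses both. After an ordinary
revision by the material conditional, it minimises the Kemeny distance subject
to a \emph{retainment} principle, which freezes the ordering of the worlds at
which the material conditional is true. This principle separates their operator
from the earlier one of \citet{BG93}. It is motivated by examples and imposed
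from outside the minimisation.

In this paper we ask whether retainment can be absorbed into the distance. Is
there a measure of closeness for which strategy (A), unaided, returns Chandler
and Booth's ordering? If so, what must it look like, and what becomes of the
rival proposal?

Our answer, for finitely many worlds, is that relative entropy is such a
measure, once orderings are represented by probabilities with sufficiently
large steps. The \emph{same} measure, read in the opposite direction, yields
Boutilier and Goldszmidt's operator whenever there is a single most plausible
world verifying the conditional. Two proposals that were designed on unrelated
qualitative grounds are therefore related just as the two standard solutions to
the Judy Benjamin problem are. The dependence on direction is unavoidable: on a
finite space of states, no symmetric distance supports modus tollens.

Section~\ref{s:background} recalls the three proposals involved. In
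Section~\ref{s:main} we first determine which hook to arrow operators could
come from a distance (Subsection~\ref{ss:which}) and rule out two large classes
of distances (Subsection~\ref{ss:obstacles}). The main theorem is in
Subsection~\ref{ss:entropy} and its counterpart for inverse relative entropy in
Subsection~\ref{ss:inverse}. Subsection~\ref{ss:renyi} describes the operators
that lie between the two. Section~\ref{s:related} discusses earlier work and
Section~\ref{s:conclusion} lists open questions. All proofs are in the
appendix.

\section{Revision by conditionals}\label{s:background}

Let $W$ be a finite set of $n\geq4$ worlds, every subset of which is the set of
models $\mods{A}$ of some sentence $A$. Each belief state $\Psi\in\mathbb S$
carries a total preorder (TPO) $\pq_\Psi$ on $W$, and every TPO is carried by
at least one state. We write a TPO as the list $\langle L_0,\dots,L_m\rangle$
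of its nonempty \emph{layers}, most plausible first, omitting the braces around
singletons. The \emph{rank} $r(x)$ is the index of the layer containing $x$. A
TPO \emph{believes} $A$ if $L_0\subseteq\mods A$. It \emph{refines} another TPO
if it has all the strict comparisons of the latter.

The \emph{lexicographic revision} of $\pq$ by $E\subseteq W$ places $E$
strictly below its complement and keeps the order within each. The
\emph{natural revision} of $\pq$ by $A$ \citep{Boutilier96} is its
lexicographic revision by $\min(\pq,\mods A)$. Revision operators $*$ on states
are assumed to treat equivalent inputs alike and to satisfy the AGM condition
$\min(\pq_{\Psi*A},W)=\min(\pq_\Psi,\mods A)$. The postulates (C1) and (C2) of
\citet{DP97} say that $\pq_{\Psi*A}$ agrees with $\pq_\Psi$ on $\mods A$ and on
$\mods{\neg A}$, respectively.

We identify a conditional $c=A\Rightarrow B$ with the pair $(V,F)$ of its
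verifying worlds $V=\mods{A\wedge B}$ and its falsifying worlds
$F=\mods{A\wedge\neg B}$, and always require $V\neq\varnothing$. The material
conditional $A\supset B$ has the models $W\setminus F$. A TPO, or a state
carrying it, \emph{accepts} $c$ if every world of $F$ lies strictly above some
world of $V$. A TPO is determined by the conditionals it accepts, since
$x\prec y$ iff it accepts $(\{x\},\{y\})$. Given $\pq$ and $c$, we write
throughout
\[
V_{\min}=\min(\pq,V),\qquad
j=\min_{x\in V\cup F}r(x),\qquad k=\min_{x\in V}r(x).
\]

Two retainment principles may relate a TPO $\pq'$ to $\pq$ and $c$:
\begin{itemize}
\item[] (Ret1)\quad $\pq'$ and $\pq$ agree on $W\setminus F$.
\item[] (Ret2)\quad $\pq'$ and $\pq$ agree on $F$.
\end{itemize}

\begin{definition}\label{d:cb}
$\CB(\pq,c)$ is the lexicographic revision of $\pq$ by
$\{x\notin F\mid r(x)\leq k\}$. The \emph{hook to arrow extension}
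$\circledast$ of a revision operator $*$ is given by
\[
\pq_{\Psi\circledast c}\;=\;\CB(\pq_{\Psi*(A\supset B)},c).
\]
\end{definition}

The Kemeny distance between two TPOs is the size of their symmetric difference
as sets of pairs. \citet[Theorem~1]{CB20} prove that $\CB(\pq,c)$ is the unique
Kemeny-closest TPO to $\pq$ among those that accept $c$ \emph{and satisfy}
(Ret1). It also satisfies (Ret2), and it equals $\pq$ if $\pq$ already accepts
$c$. They observe that the first step is redundant when $*$ is natural
revision, so that in this case $\pq_{\Psi\circledast c}=\CB(\pq_\Psi,c)$.

The operator of \citet{BG93}, as formulated by Chandler and Booth, instead
brings $V_{\min}$ down to the level of the most plausible $A$-worlds.

\begin{definition}\label{d:bg}
$\BG(\pq,c)$ is obtained by deleting the empty sets from
\[
\langle L_0,\dots,L_{j-1},\ (L_j\setminus F)\cup V_{\min},\ L_j\cap F,\
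L_{j+1}\setminus V_{\min},\dots,L_m\setminus V_{\min}\rangle .
\]
\end{definition}

The difference shows in the following case, which has the same shape as
Chandler and Booth's light switch example.

\begin{example}\label{ex:ada}
I believe that Ada is at the office ($A$) and that her bicycle is not in the
rack ($\neg B$). If I had to give up one of these beliefs, it would be the
first. I am then told that if she is at the office, her bicycle is in the rack.
Let $f,u,v,w$ be the models of $A\wedge\neg B$, $\neg A\wedge\neg B$,
$A\wedge B$ and $\neg A\wedge B$, with prior $\langle f,u,v,w\rangle$. Then
$\CB$ gives $\langle u,v,f,w\rangle$: by modus tollens, Ada is away. $\BG$
gives $\langle v,f,u,w\rangle$: by modus ponens, I overlooked the bicycle. Both
are at Kemeny distance $4$ from the prior.
\end{example}

Finally we need Hansson's scheme. A \emph{rule} $\circ$ assigns a TPO
$\pq_{\Psi\circ c}$ to each state and conditional. We regard $\CB$ and $\BG$ as
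rules by applying them to $\pq_\Psi$.

\begin{definition}\label{d:generate}
A \emph{distance} is any function $d\colon\mathbb S\times\mathbb S\to\mathbb R$.
A state is \emph{closest} for $\Psi$ and $c$ if it minimises $d(\Psi,\cdot)$
among the states that accept $c$. The distance \emph{generates} $\circ$ if
closest states always exist and $\pq_{\Psi\circ c}$ accepts exactly the
conditionals that all of them accept.
\end{definition}

No metric axioms are assumed. When we speak of a distance \emph{on TPOs}, we
take the states to be the TPOs themselves.

\section{Conditional revision by distance alone}\label{s:main}

\subsection{Which operators can be generated?}\label{ss:which}

Our question has two readings. One may want a distance that performs the second
step of Definition~\ref{d:cb}, or a distance that performs both steps at once.
The following result shows that only one rule needs to be considered on either
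reading.

\begin{theorem}\label{t:unique}
On any space of states, let a distance generate a rule $\circ$ such that
$\pq_{\Psi\circ c}$ always satisfies (Ret1) and (Ret2) relative to $\pq_\Psi$.
Then $\circ$ is $\CB$.
\end{theorem}

\begin{corollary}\label{c:natural}
Let $*$ satisfy (C1) and (C2). If some distance generates $\circledast$, then
$\pq_{\Psi*A}$ is always the natural revision of $\pq_\Psi$ by $A$.
\end{corollary}

So the first step cannot in general be removed, however rich the states may be.
What remains is to decide whether $\CB$ is generated by a distance.

\subsection{Two obstacles}\label{ss:obstacles}

The Kemeny distance is symmetric, and it is a sum over pairs of worlds. Each of
these features is enough to prevent a distance on TPOs from generating $\CB$.

Symmetry conflicts even with the following weak form of modus tollens, which
concerns only the posterior beliefs.
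\begin{itemize}
\item[] (MT)\quad If $\Psi$ believes $A\wedge\neg B$ and accepts
$(A\supset B)\Rightarrow\neg A$, then $\pq_{\Psi\circ(A\Rightarrow B)}$
believes $\neg A$.
\end{itemize}
Every hook to arrow extension satisfies (MT), because its second step does not
alter the lowest layer.

\begin{theorem}\label{t:symmetric}
On any space of states, let $d$ be a symmetric distance whose values contain no
infinite strictly decreasing sequence. Then
\begin{itemize}
\item[(a)] $d$ generates no rule that satisfies (MT);
\item[(b)] $d$ generates no rule that satisfies (Ret1), even if (Ret1) is
demanded only when $\Psi$ already believes $A\supset B$.
\end{itemize}
\end{theorem}

The hypothesis covers every symmetric distance on TPOs, and every symmetric
distance with values in $\mathbb N$ on richer states such as ranking functions.
The reason for the failure is visible in Example~\ref{ex:ada}. The two
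candidate posteriors rotate $f,u,v$ in opposite directions. Hence a step that
is modus tollens when taken forwards is modus ponens when taken backwards.

Next, call a distance on TPOs \emph{pairwise} if $d(\pq,\pq')$ is the sum of
weights $\omega_{\pq}(x,y)\geq0$ over the pairs $(x,y)$ in the symmetric
difference of $\pq$ and $\pq'$. The weights may depend on the prior in any way,
so $d$ need not be symmetric.

\begin{theorem}\label{t:pairwise}
No pairwise distance generates $\CB$, even if only priors that already believe
$A\supset B$ are considered.
\end{theorem}

\subsection{Relative entropy}\label{ss:entropy}

We therefore need an asymmetric measure that is not a count of pairs. We obtain
one by representing TPOs as probabilities. Fix a real \emph{step size}
$K\geq n$.

\begin{definition}\label{d:prob}
The \emph{canonical probability} $P_{\pq}$ of a TPO is uniform on the highest
layer and satisfies
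\[
P_{\pq}(x)=K\cdot P_{\pq}(\{y\mid x\prec y\})
\]
for every world $x$ outside that layer.
\end{definition}

This is a big-stepped probability \citep{Snow99,BDP99} in which ties are
allowed. It turns acceptance into a constraint on conditional probability.

\begin{proposition}\label{p:threshold}
$P_{\pq}$ exists and is unique. Moreover, $\pq$ accepts $A\Rightarrow B$ iff
$P_{\pq}(B\mid A)\geq K/(K+1)$.
\end{proposition}

Write $D(Q\,\|\,P)=\sum_x Q(x)\log(Q(x)/P(x))$ for relative entropy, with
natural logarithms, and put
\[
d_1(\pq,\pq')=D(P_{\pq'}\,\|\,P_{\pq}).
\]
Our main result is the following.

\begin{theorem}\label{t:kl}
Let $K\geq n^4$. For every TPO $\pq$ and conditional $c$, the unique TPO that
minimises $d_1(\pq,\cdot)$ among all TPOs accepting $c$ is $\CB(\pq,c)$.
\end{theorem}

Applied to the outcome of the first step, this removes the side constraint from
Chandler and Booth's theorem. It also gives the converse of
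Corollary~\ref{c:natural}.

\begin{corollary}\label{c:plug}
Let $K\geq n^4$ and let $*$ be any revision operator. Then
$\pq_{\Psi\circledast c}$ is the unique $d_1$-closest TPO to
$\pq_{\Psi*(A\supset B)}$ that accepts $c$. If $*$ is natural revision, it is
also the unique $d_1$-closest such TPO to $\pq_\Psi$.
\end{corollary}

Both retainment principles are now consequences of minimisation. In the case of
natural revision, so is the role of the material conditional. It appears
nowhere in the minimisation problem, yet the posterior beliefs are those of a
revision by $A\supset B$.

Theorem~\ref{t:kl} also shows that the condition on decreasing sequences in
Theorem~\ref{t:symmetric} cannot be dropped. A symmetric distance can imitate
an asymmetric one if states record the time.

\begin{proposition}\label{p:clock}
If the states are the pairs $(\pq,t)$ with $t\in\mathbb N$, then some metric
generates $\CB$.
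\end{proposition}

\subsection{Inverse relative entropy}\label{ss:inverse}

Now exchange the arguments:
\[
d_0(\pq,\pq')=d_1(\pq',\pq)=D(P_{\pq}\,\|\,P_{\pq'}).
\]
In Example~\ref{ex:ada}, up to terms that vanish as $K$ grows, $d_1$ charges
$\log K$ for modus tollens and $2\log K$ for modus ponens. Under $d_0$ the two
charges are exchanged. The general statement is as follows.

\begin{theorem}\label{t:inverse}
Let $K$ be sufficiently large in terms of $n$. For every $\pq$ and $c=(V,F)$,
the $d_0$-closest TPOs are:
\begin{itemize}
\item[(a)] if $j=k$, just $\BG(\pq,c)$, which then equals $\CB(\pq,c)$;
\item[(b)] if $j<k$, exactly the TPOs $\BG(\pq,(\{v\},F))$ with
$v\in V_{\min}$.
\end{itemize}
In particular, $\BG(\pq,c)$ is the unique closest TPO whenever $V_{\min}$ is a
singleton, and so for every linear prior.
\end{theorem}

In case (b), inverse relative entropy promotes one member of $V_{\min}$ where
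Boutilier and Goldszmidt promote them all. Some discrepancy was inevitable.

\begin{proposition}\label{p:bg}
No distance, on any space of states, generates $\BG$.
\end{proposition}

\subsection{Between modus ponens and modus tollens}\label{ss:renyi}

The two directions of relative entropy are joined by the divergences of
\citet{Renyi61}. For $\alpha>0$ with $\alpha\neq1$, put
\[
d_\alpha(\pq,\pq')=\frac1{\alpha-1}
\log\sum_x P_{\pq'}(x)^\alpha P_{\pq}(x)^{1-\alpha}.
\]
Then $d_\alpha\to d_1$ as $\alpha\to1$, and $d_\alpha/\alpha\to d_0$ as
$\alpha\to0$. For $\alpha<1$ we call $h=\alpha/(1-\alpha)$ the \emph{horizon}.

\begin{theorem}\label{t:renyi}
Let $\alpha>0$, $\alpha\neq1$, and let $K$ be sufficiently large in terms of
$n$ and $\alpha$.
\begin{itemize}
\item[(a)] If $\alpha>1$, then every $d_\alpha$-closest TPO refines
$\CB(\pq,c)$, and $d_\alpha$ generates $\CB$.
\item[(b)] Let $\alpha<1$ and suppose that $h$ is not an integer. If $k<j+h$,
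then the unique closest TPO is $\CB(\pq,c)$. Otherwise the closest TPOs are
exactly the lexicographic revisions of $\pq$ by the sets
\[
\{x\notin F\mid r(x)<j+h\}\cup\{v\},\qquad v\in V_{\min}.
\]
\end{itemize}
\end{theorem}

An agent with horizon $h$ lets a $\neg A$-world overtake the best falsifying
worlds provided that it lies fewer than $h$ layers above them. If she finds no
verifying world within that range, she promotes one from further up.
Table~\ref{tab:horizon} gives an illustration.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Distance & Closest TPO & Behaviour\\
\midrule
$d_0$ & $\langle v,f_1,u_1,f_2,u_2\rangle$ & $\BG$\\
$d_{3/5}$ & $\langle u_1,v,f_1,f_2,u_2\rangle$ & horizon $3/2$\\
$d_\alpha$, $\alpha\geq1$ & $\langle u_1,u_2,v,f_1,f_2\rangle$ & $\CB$\\
\bottomrule
\end{tabular}
\caption{Revising $\langle f_1,u_1,f_2,u_2,v\rangle$ by
$(\{v\},\{f_1,f_2\})$, for large $K$.}
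\label{tab:horizon}
\end{table}

It follows that relative entropy occupies a distinguished place in the family.

\begin{corollary}\label{c:threshold}
Let $\alpha\geq0$.
\begin{itemize}
\item[(a)] $d_\alpha$ generates $\CB$, for every $n$ and all sufficiently large
$K$, iff $\alpha\geq1$.
\item[(b)] $\CB(\pq,c)$ is always the unique $d_\alpha$-closest TPO, for every
$n$ and all sufficiently large $K$, iff $\alpha=1$.
\end{itemize}
\end{corollary}

\section{Related research}\label{s:related}

\subsection{Distances between belief states}

\citet{CB20} discuss Hansson's scheme for the Kemeny distance, show that it can
violate AGM, and ask about the alternative metric of \citet{DP12}.
Theorems~\ref{t:unique} and~\ref{t:symmetric} apply to whole classes of
distances. In particular, no metric on TPOs can make (Ret1) redundant.

They also remark that the Kemeny version of the scheme reduces to natural
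revision on factual inputs. Their supporting proposition compares natural
revision only with other AGM operators, and that restriction is needed. Take
four equally plausible worlds and an input with two models. Natural revision
moves a Kemeny distance of $4$, while promoting just one of the models costs
$3$. Theorem~\ref{t:pairwise} builds on this observation.

\citet{LMS01} characterise factual revision based on symmetric distances
between \emph{worlds}, using a condition that excludes loops. The proof of
Theorem~\ref{t:symmetric} exhibits a loop of a similar kind among
\emph{states}. The lemma behind Theorem~\ref{t:unique} is the usual
cumulativity of minimisation \citep{KLM90}.

\subsection{Liberatore}

The closest qualitative work is that of \citet{Liberatore23}. He characterises
an extension of natural revision to conditionals by a non-numerical notion of
minimal change, supplemented by a principle of `naivety' that keeps worlds as
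plausible as possible. The layer-by-layer description of $\CB$ used in our
proofs is in the same spirit. Theorem~\ref{t:kl} shows that a single numerical
criterion suffices, with no supplementary principle.

\subsection{Probabilistic updating}

The Judy Benjamin problem \citep{vF81} is that minimising relative entropy
under a constraint on $P(B\mid A)$ lowers the probability of $A$. For the
constraint $P(B\mid A)=1$, it amounts to conditioning on $A\supset B$; see
\citet{EHR20}. \citet{DR11} pointed out that inverse relative entropy leaves
the probability of $A$ unchanged. Chandler and Booth close their paper by
suggesting that points of contact with this literature be sought.

Theorems~\ref{t:kl} and~\ref{t:inverse} supply an exact one, but they are not
instances of the probabilistic results. Minimisation over all distributions
rescales $V$, $F$ and $\mods{\neg A}$ by one factor each, and in general does
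not return a canonical probability. Our minimisation is over the finite set of
canonical probabilities, and $\CB$ demotes some falsifying worlds while leaving
others in place.

Entropy has been linked to plausibility orderings in other ways.
\citet{GMP93} and \citet{HP03} use maximum entropy to define inference from
defaults, and \citet{KI04} transfers the structure of entropy-based updates to
ranking functions. The equation in Definition~\ref{d:prob} is the boundary case
of the stability condition of \citet{Leitgeb13}. \citet{Mierzewski22}
represents a TPO by a maximum entropy probability under that condition and
recovers AGM revision by conditioning. His result concerns factual inputs and
the resulting beliefs, whereas ours concern conditional inputs and the whole
posterior ordering. We know of no earlier derivation of $\CB$ or $\BG$ from a
divergence.

\section{Concluding comments}\label{s:conclusion}

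The retainment constraint in the hook to arrow method can be absorbed into the
distance, at the price of symmetry. With relative entropy, the choice between
Chandler and Booth's proposal and Boutilier and Goldszmidt's is, apart from
ties, the choice of which state to put first in the divergence.

Three questions remain. First, the positive results concern the representation
in Definition~\ref{d:prob}. The impossibility results are independent of it,
but the horizon in Theorem~\ref{t:renyi} need not be. Which other
representations give Theorems~\ref{t:kl} and~\ref{t:inverse}? Secondly, we have
not described the closest TPOs when the horizon is an integer, nor sought the
least sufficient step size. Thirdly, $d_1$ can be minimised over any set of
TPOs, so it also supplies a notion of contraction by a conditional. It would be
useful to know which postulates that operation satisfies.

\section*{Appendix}

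We begin with a general fact about generated rules.

\begin{lemma}\label{l:cumul}
Let $d$ generate $\circ$. Suppose that every TPO accepting $c'$ accepts $c$,
and that $\pq_{\Psi\circ c}$ accepts $c'$. Then
$\pq_{\Psi\circ c'}=\pq_{\Psi\circ c}$.
\end{lemma}

\begin{proof}
The states accepting $c'$ form a subset of those accepting $c$, and this subset
contains every closest state for $c$. So the two conditionals have the same
closest states.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:unique}]
Write $\pq$ for $\pq_\Psi$ and $\pq'$ for $\pq_{\Psi\circ c}$. The latter
accepts $c$, since all closest states do. Choose $v\in\min(\pq',V)$ and let
$U=\{x\mid v\prec'x\}$, so that $F\subseteq U$. The conditional $c'=(\{v\},U)$
is accepted by $\pq'$, and every TPO accepting $c'$ accepts $c$. By
Lemma~\ref{l:cumul}, $\pq'=\pq_{\Psi\circ c'}$.

By (Ret1) and (Ret2) for $c'$, the TPOs $\pq'$ and $\pq$ agree on
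$W\setminus U$ and on $U$. Since $\pq'$ places $W\setminus U$ strictly below
$U$, it is the lexicographic revision of $\pq$ by $W\setminus U$. By (Ret1) for
$c$, we have $v\in V_{\min}$ and
\[
W\setminus U=\{x\notin F\mid x\pq'v\}=\{x\notin F\mid x\pq v\}.
\]
Hence $\pq'=\CB(\pq,c)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:natural}]
Both steps of $\circledast$ preserve the order on $W\setminus F$ and on $F$. So
Theorem~\ref{t:unique} gives $\pq_{\Psi\circledast c}=\CB(\pq_\Psi,c)$. Take
$c=\top\Rightarrow A$. The left side is $\pq_{\Psi*A}$, since that TPO already
accepts $c$. The right side is the natural revision of $\pq_\Psi$ by $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:symmetric}]
For disjoint nonempty sets, write $X<Y$ in a state if it accepts $(X,Y)$. This
means that the least rank in $X$ is smaller than the least rank in $Y$.

(a) Partition $W$ into nonempty sets $X_0,X_1,X_2$, with indices taken modulo
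$3$. A state has \emph{type} $i$ if $X_i<X_{i+1}<X_{i+2}$ in it. Let
$c_i=(X_{i+2},X_i)$, whose antecedent is false exactly on $X_{i+1}$.

Suppose $d$ generates a rule satisfying (MT). A state $\Psi$ of type $i$ meets
the hypothesis of (MT) for $c_i$. So every closest state for $\Psi$ and $c_i$
believes $X_{i+1}$. It also has $X_{i+2}<X_i$, and so has type $i+1$. On the
other hand, every state of type $i-1$ accepts $c_i$, and it is not closest
because it does not have type $i+1$.

Take $\Psi_0$ of type $0$, and let $\Psi_{t+1}$ be closest for $\Psi_t$ and
$c_t$. Then $\Psi_t$ has type $t$, and for all $t\geq1$,
\[
d(\Psi_t,\Psi_{t+1})<d(\Psi_t,\Psi_{t-1})=d(\Psi_{t-1},\Psi_t).
\]
This is an infinite strictly decreasing sequence of values.

(b) Partition $W$ into nonempty sets $Z,X_0,X_1,X_2$. Let type $i$ now mean
$Z<X_i<X_{i+1}<X_{i+2}$, and keep $c_i=(X_{i+2},X_i)$. A state $\Psi$ of type
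$i$ believes the material conditional of $c_i$. By (Ret1), $\pq_{\Psi\circ c_i}$
has $Z<X_{i+1}<X_{i+2}$, and hence so does every closest state. As these states
accept $c_i$, they have type $i+1$. The argument concludes as in (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pairwise}]
Take the prior $\pq\,=\langle z,Y\rangle$, where $|Y|=n-1\geq3$. For a nonempty
proper subset $S$ of $Y$, let
\[
\varphi(S)=d(\pq,\langle z,S,Y\setminus S\rangle)
=\sum_{a\in S,\ b\in Y\setminus S}\omega_{\pq}(b,a).
\]
For distinct $x,y\in Y$, consider $c=(\{x,y\},Y\setminus\{x,y\})$. The prior
believes its material conditional, and
$\CB(\pq,c)=\langle z,\{x,y\},Y\setminus\{x,y\}\rangle$.

If $d$ generates $\CB$, every closest TPO refines this one, and so is at
distance at least $\varphi(\{x,y\})$. The TPO
$\langle z,x,Y\setminus\{x\}\rangle$ accepts $c$ but is not such a refinement,
so it is not closest. Hence $\varphi(\{x\})>\varphi(\{x,y\})$.

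Let $\Omega\geq0$ be the total weight of the ordered pairs of distinct worlds
of $Y$. Summing the last inequality over all such pairs $(x,y)$ gives
$(|Y|-1)\,\Omega>2(|Y|-2)\,\Omega$. This is impossible for $|Y|\geq3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:threshold}]
Write $P=P_{\pq}$ and $\mu_i=P(L_i\cup\dots\cup L_m)$.
Definition~\ref{d:prob} forces $\mu_i=(K|L_i|+1)\mu_{i+1}$ for $i<m$. Its
unique solution is therefore
\begin{equation}\label{e:closed}
\mu_i=\prod_{l<i}\frac1{K|L_l|+1},\qquad
P(x)=\begin{cases}K\mu_{i+1}&\text{if }x\in L_i,\ i<m,\\
\mu_m/|L_m|&\text{if }x\in L_m.\end{cases}
\end{equation}
The inequality in the statement says that $P(V)\geq K\,P(F)$, which is trivial
if $F=\varnothing$. If $F\neq\varnothing$ and $c$ is accepted, then $F$ lies
strictly above any $v\in V_{\min}$, so $P(V)\geq P(v)\geq K\,P(F)$. If $c$ is
not accepted, some $f\in F$ is at least as plausible as all of $V$, so
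$P(V)\leq(n-1)P(f)<K\,P(F)$.
\end{proof}

The next proofs share some machinery. We record four consequences of
Definition~\ref{d:prob} and \eqref{e:closed}.
\begin{itemize}
\item[(P1)] Tied worlds have equal probability, and $x\prec y$ implies
$P(x)\geq K\,P(y)$.
\item[(P2)] $P(x)\geq(K+1)^{-(n-1)}$ for all $x$. This holds because
$K|L|+1\leq(K+1)^{|L|}$ and $|L_m|\leq(K+1)^{|L_m|-1}$.
\item[(P3)] For a fixed TPO,
$K^{r(x)}P(x)\to1/(|L_0|\cdots|L_{r(x)}|)$ as $K\to\infty$.
\item[(P4)] If two TPOs share their first $i$ layers and leave a nonempty
remainder $R$, their canonical probabilities agree outside $R$. Conditional on
$R$, each is the canonical probability of the TPO restricted to $R$.
\end{itemize}

Fix the prior $\pq$ and the conditional $c$, and write $P=P_{\pq}$. Ranks $r$
always refer to the prior. We build a posterior one layer at a time. At a given
\emph{stage}, let $R\neq\varnothing$ be the set of worlds not yet placed. A
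world of $R$ is \emph{available} if it is outside $F$ or if some world of $V$
has already been placed. A TPO accepts $c$ iff each of its layers consists of
worlds available at its stage. Some world is always available, so every list of
layers built in this way can be completed. Put
\[
S_0=\min(\pq,R),\qquad
S=\min(\pq,\{x\in R\mid x\text{ is available}\}).
\]
Choosing $S$ at every stage lists the nonempty sets among
$L_0\setminus F,\dots,L_k\setminus F$, and then the remaining worlds in their
prior order. So it produces $\CB(\pq,c)$.

A \emph{continuation} is a TPO on $R$ that completes the layers already placed
to a TPO accepting $c$. Let $q$ be its canonical probability, $\rho$ its rank
function, and $t_0,t_1,\dots$ the sizes of its layers. Write $T$ for its first
layer and $T'$ for its second. By (P4), the continuation of a closest TPO at
any stage optimises the relevant one of the following among all continuations:
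\[
J_1=\sum_{x\in R}q(x)\log\frac{q(x)}{P(x)},\quad
J_0=\sum_{x\in R}P(x)\log\frac1{q(x)},\quad
J_\alpha=\sum_{x\in R}q(x)^\alpha P(x)^{1-\alpha}.
\]
Here $J_\alpha$ is maximised when $0<\alpha<1$, and in all other cases the
quantity is minimised. Closest TPOs exist, since there are finitely many TPOs.

\begin{proof}[Proof of Theorem~\ref{t:kl}]
We show that a closest TPO has $T=S$ at every stage.

Let $\Lambda=(n-1)\log(K+1)$. By (P2) and the nonnegativity of relative
entropy, $D(Q\,\|\,P)\in[0,\Lambda]$ for every distribution $Q$ on $W$. For
nonempty $X\subseteq W$, let
\[
u(X)=\frac1{|X|}\sum_{x\in X}\log\frac1{|X|\,P(x)},
\]
which is the value of $D(Q\,\|\,P)$ for $Q$ uniform on $X$.

\emph{Step 1: $J_1$ is close to $u(T)$.} Let $\eta=q(R\setminus T)$, so that
$\eta\leq\eta_0:=1/(K+1)$. With $H$ the binary entropy function,
\[
J_1=(1-\eta)\,u(T)+\eta J'-H(\eta),
\]
where $J'\in[0,\Lambda]$ is the relative entropy of
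$q(\cdot\mid R\setminus T)$ with respect to $P$, or $0$ if $T=R$. Hence
\begin{equation}\label{e:error}
-\eta_0\Lambda-H(\eta_0)\;\leq\;J_1-u(T)\;\leq\;\eta_0\Lambda .
\end{equation}
Since $H(\eta_0)\leq\eta_0(1+\log(K+1))$, the length of this interval is at
most
\[
\frac{2n\log(K+1)}{K+1}\leq\frac{8\log n}{n^3}<\frac1n .
\]
We have used $K\geq n^4$, the fact that $(\log x)/x$ decreases for $x\geq e$,
and $8\log n<n^2$ for $n\geq4$.

\emph{Step 2: if $T\neq S$, then $u(T)-u(S)\geq1/n$.} Let
$\beta=|T\setminus S|/|T|$. The worlds of $T\setminus S$ are available, so they
are strictly less plausible than those of $S$. By (P1),
\[
u(T)-u(S)\geq\beta\log K+\log\frac{|S|}{|T|}.
\]
If $\beta=0$, then $T\subsetneq S$, and the right side is at least
$\log(|S|/(|S|-1))\geq1/n$.

Otherwise $\beta\geq1/n$. We have $|S|/|T|\geq\max(1-\beta,1/n)$. Using the
first of these bounds when $\beta\leq1/2$ and the second when $\beta>1/2$, we
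obtain $\log(|S|/|T|)\geq-2\beta\log n$. So
$u(T)-u(S)\geq2\beta\log n\geq1/n$.

By \eqref{e:error} and Step~2, a continuation with $T\neq S$ has strictly
larger $J_1$ than any continuation beginning with $S$. The only closest TPO is
therefore $\CB(\pq,c)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:plug}]
The first claim is Theorem~\ref{t:kl} applied to $\pq_{\Psi*(A\supset B)}$. For
the second, let $E=\{x\notin F\mid r(x)\leq k\}$, computed in $\pq_\Psi$.
Natural revision by $A\supset B$ moves only a subset of $E$ and preserves the
order on $W\setminus F$. So it changes neither $E$ nor the order on $E$ or on
its complement. Thus $\pq_{\Psi\circledast c}=\CB(\pq_\Psi,c)$, and
Theorem~\ref{t:kl} applies to $\pq_\Psi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:clock}]
Take $K=n^4$, and let $\delta$ be a positive multiple of $d_1$ with values in
$[0,1)$. Define the distance between $(\pq,t)$ and $(\pq',t+1)$, in either
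order, to be $1+2^{-t-1}(1+\delta(\pq,\pq'))$. All other pairs of distinct
states are at distance $2$, and each state is at distance $0$ from itself. This
is a metric, as its nonzero values lie in $[1,2]$.

If $(\pq,t)$ accepts $c$, it is its own unique closest state, and
$\CB(\pq,c)={\pq}$. Suppose it does not. The states with time $t+1$ are at
distance less than $1+2^{-t}$ from it, and all other states distinct from it
are at distance at least $1+2^{-t}$. By Theorem~\ref{t:kl}, the unique closest
state is $(\CB(\pq,c),t+1)$.
\end{proof}

In the remaining proofs, asymptotic notation refers to $K\to\infty$. For fixed
$n$ there are finitely many priors, conditionals, stages and continuations. So
a single bound on $K$, depending on $n$ and $\alpha$, validates all the
comparisons that we make.

\begin{lemma}\label{l:swap}
Let $0\leq\alpha<1$. If the first layer of a $d_\alpha$-closest TPO that meets
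$V$ contains just one world $v$ of $V$, then $v\in V_{\min}$. Moreover,
interchanging two worlds of $V_{\min}$ in a closest TPO gives a closest TPO.
\end{lemma}

\begin{proof}
Interchanging two worlds of $V$ preserves acceptance of $c$ and exchanges their
posterior probabilities. If they are tied in the prior, the distance is
unchanged, which proves the second claim.

Suppose $v\notin V_{\min}$ and take $v'\in V_{\min}$. Then $P(v')>P(v)$, whereas
the posterior probability $Q$ has $Q(v)>Q(v')$. Closest TPOs maximise
$\sum_xP(x)\log Q(x)$ if $\alpha=0$, and $\sum_xP(x)^{1-\alpha}Q(x)^\alpha$
otherwise. Exchanging $Q(v)$ and $Q(v')$ strictly increases either sum, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:inverse}]
Fix a stage, and let $p$ be the prior probability of a world of $S_0$. By (P1)
and (P2), the worlds of $R\setminus S_0$ contribute $O((\log K)/K)$ to $J_0/p$.
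By (P3) applied to $q$,
\[
J_0/p=\log K\sum_{x\in S_0}\rho(x)
+\log\prod_{x\in S_0}t_0\cdots t_{\rho(x)}+o(1).
\]
So an optimal continuation minimises the displayed sum of ranks and, subject to
that, the displayed product.

If all of $S_0$ is available, this forces $T=S_0$. In particular, if $\pq$
accepts $c$, the closest TPO is $\pq$ itself, which equals $\BG(\pq,c)$ and
$\CB(\pq,c)$.

Suppose $\pq$ does not accept $c$. A closest TPO then begins with
$L_0,\dots,L_{j-1}$. At the next stage $S_0=L_j$, and $L_j\cap F$ is nonempty
and unavailable. The least possible sum of ranks is $|L_j\cap F|$. It is
attained exactly when
\[
T\supseteq L_j\setminus F,\qquad T\cap V\neq\varnothing,\qquad
T'\supseteq L_j\cap F.
\]
The product is then $|T|^{|L_j|}\,|T'|^{|L_j\cap F|}$. Minimising it gives
$T'=L_j\cap F$. It also gives $T=L_j\setminus F$ if $j=k$, and
$T=(L_j\setminus F)\cup\{v\}$ for a single $v\in V$ if $j<k$. From then on all
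worlds are available, so the rest follow in their prior order.

For $j=k$ this TPO is both $\BG(\pq,c)$ and $\CB(\pq,c)$. For $j<k$ it is
$\BG(\pq,(\{v\},F))$, and Lemma~\ref{l:swap} shows that the worlds $v$ that
occur are exactly those of $V_{\min}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:bg}]
Take a state carrying $\langle f,\{u,v\},Y\rangle$, where $Y$ contains the
remaining worlds. Let $c=(\{u,v\},\{f\})$ and $c'=(\{v\},\{f\})$. Every TPO
accepting $c'$ accepts $c$. The result of $\BG$ for $c$ is
$\langle\{u,v\},f,Y\rangle$, which accepts $c'$. But its result for $c'$ is
$\langle v,f,u,Y\rangle$. By Lemma~\ref{l:cumul}, no distance generates $\BG$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:renyi}]
By (P3), the term of a world $x$ in $J_\alpha$ is
\begin{equation}\label{e:term}
(1+o(1))\;\gamma_{r(x)}\,(t_0\cdots t_{\rho(x)})^{-\alpha}\,
K^{(\alpha-1)r(x)-\alpha\rho(x)},
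\end{equation}
where $\gamma_i=(|L_0|\cdots|L_i|)^{\alpha-1}$. At a given stage, let $a$ be
the prior rank of $S_0$ and $b\geq a$ that of $S$.

\medskip\noindent\textbf{(a)} Let $\alpha>1$, so that $J_\alpha$ is minimised.
Consider a closest TPO.

\emph{Step 1: $T\subseteq S$ at every stage.} Otherwise some $y\in T$ has
$r(y)>b$. Choose $x\in S$, remove it from its layer, and make $\{x\}$ a new
first layer. This is again a continuation. Let $Z$ be the set of worlds of
$R\setminus\{x\}$ whose rank $\rho$ increases by one. It contains $y$.

Any other world of $R\setminus\{x\}$ lay above $x$, and $x$ was alone in its
layer. By \eqref{e:closed}, the probability of such a world is unchanged. By
\eqref{e:term}, each term for $Z$ is multiplied by $O(K^{-\alpha})$. The new
term of $x$ is $O(K^{(\alpha-1)b})$, which is negligible beside the old term of
$y$. So $J_\alpha$ strictly decreases, a contradiction.

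\emph{Step 2: if no world of $V$ has been placed and $S$ meets $V$, then
$T=S$.} Here $b=k$, and by Step~1 no world of prior rank above $k$ has been
placed. Consider the continuation that begins with $S$ and lists the rest in
their prior order. In it, a world outside $S$ of prior rank at most $k$ has
$\rho\geq1$, and a world of prior rank $k+l$ with $l\geq1$ has $\rho\geq l$. In
both cases the exponent in \eqref{e:term} is at most $(\alpha-1)k-1$. So this
continuation has
\[
J_\alpha=(1+o(1))\,\gamma_k\,|S|^{1-\alpha}K^{(\alpha-1)k}.
\]
If $T\subsetneq S$, the terms for $T$ alone sum to the same expression with
$|T|$ in place of $|S|$, which is larger. This proves the claim.

By the two steps, a closest TPO lists subdivisions of
$L_0\setminus F,\dots,L_{k-1}\setminus F$, then $L_k\setminus F$, and then
subdivisions of what remains of the prior layers, in order. So it refines
$\CB(\pq,c)$, and accepts every conditional that $\CB(\pq,c)$ accepts.

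Conversely, suppose that $\CB(\pq,c)$ does not accept $(V',F')$. Then it ranks
some $f\in F'$ weakly below all of $V'$. Each of its layers lies within a prior
layer. So permuting worlds within its layers preserves $P$, and takes closest
TPOs to equally close refinements of $\CB(\pq,c)$, which accept $c$. Hence in
some closest TPO the world $f$ is minimal within its $\CB$-layer. That TPO does
not accept $(V',F')$. Thus $d_\alpha$ generates $\CB$.

\medskip\noindent\textbf{(b)} Let $\alpha<1$, so that $J_\alpha$ is maximised.
The exponent in \eqref{e:term} is $-(1-\alpha)\,e(x)$, where
$e(x)=r(x)+h\rho(x)$. For $x\in T$ we have $e(x)\geq b$, with equality iff
$x\in S$. For $x\in R\setminus T$ we have $e(x)\geq a+h$, with equality iff
$x\in S_0\cap T'$.

\emph{Case 1: $b<a+h$.} Then
\[
K^{(1-\alpha)b}J_\alpha\to\gamma_b\,|T\cap S|\,|T|^{-\alpha}.
\]
The limit is at most $\gamma_b|S|^{1-\alpha}$, with equality iff $T=S$. So an
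optimal continuation has $T=S$.

\emph{Case 2: $b>a+h$.} Then no world of $S_0$ is available, so
$S_0\subseteq F$ and no world of $V$ has been placed. We have
\[
K^{(1-\alpha)(a+h)}J_\alpha\to
\gamma_a\,|T'\cap S_0|\,(|T|\,|T'|)^{-\alpha}.
\]
The limit is zero unless $T$ meets $V$. It attains its maximum
$\gamma_a|S_0|^{1-\alpha}$ exactly when $T'=S_0$ and $T=\{v\}$ for some
$v\in V$. So an optimal continuation begins in this way.

As $h$ is not an integer, one of the two cases holds at each stage. We have
$a=b$ while the layers below $j$ are being placed, and again once a world of
$V$ has been placed. At the stages in between, $a=j$. A closest TPO therefore
lists the sets $L_l\setminus F$ in order for as long as $l<j+h$. If $k<j+h$, it
reaches $V_{\min}$ in this way and equals $\CB(\pq,c)$. Otherwise Case~2 then
applies. A single $v\in V$ is placed, and the remaining worlds follow in their
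prior order. By Lemma~\ref{l:swap}, the worlds $v$ that occur are exactly those
of $V_{\min}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:threshold}]
The `if' directions are Theorems~\ref{t:kl} and~\ref{t:renyi}(a). For the
converses, let $c=(\{v\},\{f_1,\dots,f_s\})$, take $n\geq s+4$, and let $Y$
contain the worlds not otherwise named.

Suppose $\alpha<1$. Take $s>\alpha/(1-\alpha)$ and the prior
$\langle f_1,\dots,f_s,u,v,Y\rangle$. Then $\CB(\pq,c)$ begins with $u$. But
for large $K$ every closest TPO begins with $v$. For $\alpha=0$ this is
Theorem~\ref{t:inverse}. For $\alpha>0$ it is Case~2 above with $a=0$ and
$b=s$, an argument that also applies when $h$ is an integer. So both properties
fail.

Suppose $\alpha>1$. Take $s$ with $(\alpha-1)(s+1)>\alpha$, and the prior
$\langle\{u,u'\},f_1,\dots,f_s,v,Y\rangle$. In $\CB(\pq,c)$ the world $v$ has
rank $1$. By \eqref{e:term} with $R=W$, its term in $J_\alpha$ tends to
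infinity. Splitting the first layer into $u$ followed by $u'$ preserves
acceptance of $c$. It leaves the terms of $u$ and $u'$ bounded and multiplies
all the others by $O(K^{-\alpha})$. So $\CB(\pq,c)$ is not closest for large
$K$, and the property in (b) fails.
\end{proof}

\end{document}
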